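# SettleSketch: The Memory Cost of One-Pass and Unbiased Inner-Product Estimation at Every Skew

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

JoinSketch exploits skew to estimate the inner product of two streams in one pass and without bias. We ask how much memory these two requirements cost at a given skew. We describe skew by two degree sequences that bound the sorted frequencies, and we measure worst-case root-mean-square error. We assume free shared randomness and a large enough key domain.

For every pair of sequences and every error of at least 1, we give a formula for the optimal one-pass memory, tight up to polylogarithmic factors in memory and error. A single algorithm, SettleSketch, attains it without being told the sequences. For sketches computed from stored tables, we determine the optimal number of bits up to constant factors, both with unbiasedness and, up to a constant factor in the error, without it. On Zipf data the three costs can differ polynomially.

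## 1 INTRODUCTION

The inner product of two frequency vectors is the size of a join, and query optimizers and network monitors depend on estimates of it. Wang et al. [1] ask for an estimator that makes one pass, is accurate in small memory, and is unbiased. Their JoinSketch records frequent items exactly and the rest in a Fast-AGMS sketch [3], so its variance bound improves as the skew grows.

That result is an upper bound. The lower bounds we know concern sets, norm balls, or streams of a given length. They do not say how much memory two streams with given skews need. We therefore ask: *for two given degree sequences, how many bits are necessary, and how many of them are due to the single pass and to unbiasedness?*

We answer this for all pairs of sequences. Table 1 shows the answer for Zipf data with $N$ items and skews $0<q\le p<1$. The error is $\varepsilon$ times the largest possible join size, where $\varepsilon=N^{-\gamma}$ for a small constant $\gamma>0$.

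**Table 1: Optimal memory in bits. The one-pass column hides factors polylogarithmic in $N$, and the others hide constants.**

| Skews | Stored, bias allowed | One pass, bias allowed | Stored, unbiased |
|---|---|---|---|
| $p<1/2$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $p>1/2,\ p+q<1$ | $\varepsilon^{-1/(1-p)}$ | $\varepsilon^{-(1-2q)/(1-p-q)}$ | $N^{2p-1}\varepsilon^{-2}$ |
| $q<1/2,\ p+q>1$ | $\varepsilon^{-1/q}$ | $N^{1-2q}\varepsilon^{-2}$ | $N^{1-2q}\varepsilon^{-2}$ |
| $q>1/2$ | $\varepsilon^{-1/q}$ | $\varepsilon^{-1/q}$ | $\varepsilon^{-1/q}$ |

For skews 0.6 and 0.3, the three costs are $\varepsilon^{-2.5}$, $\varepsilon^{-4}$ and $N^{0.2}\varepsilon^{-2}$. An unbiased sketch must account for a top item of one stream meeting any rare item of the other. A biased sketch may ignore such meetings, because top items are few. A one-pass sketch may also ignore them, but it must still find the items that matter in the noise of the others.

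**Key Contributions** (in the model of Section 2.1):

- We determine the one-pass cost for errors of at least 1, up to polylogarithmic factors in memory and error (Theorems 1 and 3). SettleSketch attains it for all degree sequences at once.
- We determine the cost of unbiased sketches of stored tables up to a constant factor (Theorem 7). The proof shows that the variance bound of JoinSketch, with perfect separation, is optimal among unbiased sketches up to the word size and constants.
- We determine the cost of unrestricted sketches of stored tables, up to constant factors in memory and error (Theorem 8).

## 2 BACKGROUND

This section fixes the model and states the known results that we use.

### 2.1 Problem Definition

Let $F$ and $G$ be insertion-only streams over a domain $D$ of $d$ keys. Their frequency vectors $f,g$ have entries at most $W$, and $J=f\odot g=\sum_e f_eg_e$. Put $L=\log(4dW)$. Logarithms are binary and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes absolute constants.

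A *degree sequence* is a nonzero, nonincreasing sequence of integers in $[0,W]$. A vector *fits* $a$ if its $i$-th largest entry is at most $a_i$ for every $i$. Throughout, $f$ fits $a$ and $g$ fits $b$. Each sequence has at most $N$ nonzero entries.

A *scheme* encodes $f$ and $g$ separately by prefix-free codes, using a shared random seed that is not charged. It computes $\hat J$ from the two strings and the seed. Its *size* is the largest expected total length over fitting inputs. Its *error* is the largest value of $(\mathbb E(\hat J-J)^2)^{1/2}$. For error at most $\sigma$, we study three costs:

- $S(\sigma)$ is the least size of any scheme.
- $S_u(\sigma)$ is the least size of a scheme with $\mathbb E\hat J=J$ on all fitting inputs.
- $S_1(\sigma)$ is the least $s$ such that the strings can be the final states of $s$-bit machines that read $F$ and $G$ once, in any order.

Schemes may depend on $a$, $b$ and $\sigma$. Our lower bound on $S_1$ assumes $d\ge3N$. Those on $S$ and $S_u$ assume $d\ge3N+\|a\|^2\|b\|^2/\sigma^2$.

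### 2.2 Linear Sketches

A Fast-AGMS sketch of $r$ with $\kappa$ counters estimates $c\odot r$ without bias and with variance at most $2\|c\|^2\|r\|^2/\kappa$ [3].

Let $f_{-\kappa}$ be $f$ without its $\kappa$ largest entries. With probability $1-2^{-CL}$, a linear sketch of $O(\kappa L)$ counters yields $\hat f$ and $\tau$ such that

$$\|\hat f-f\|_\infty\le\tau,\qquad \|f_{-\kappa}\|\le\sqrt\kappa\,\tau\le C\|f_{-\kappa}\|.\tag{1}$$

Indeed, CountSketch [4] gives entrywise error $\|f_{-\kappa}\|/\sqrt\kappa$. Keeping its $\kappa$ largest estimates gives a vector whose distance from $f$ lies between $\|f_{-\kappa}\|$ and $4\|f_{-\kappa}\|$. By linearity, an independent AGMS sketch [2] estimates that distance within a factor 2.

### 2.3 Information Inequalities

Mutual information $\mathrm I$ is in nats unless stated otherwise. Let $\delta$ denote squared Hellinger distance. It is convex, and $\sqrt\delta$ is a metric.

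- **(F1)** If $U-X-Y$ is a Markov chain and $X,Y$ are uniform signs with $\mathbb EXY=\rho$, then $\mathrm I(U;Y)\le\rho^2\,\mathrm I(U;X)$ [5].
- **(F2)** If $\Pi$ has law $\Pi_B$ given a uniform bit $B$, then $\mathrm I(B;\Pi)=\Theta(\delta(\Pi_0,\Pi_1))$ [6, 8].
- **(F3)** Let $\Pi_v$ be the transcript law of a private-coin protocol in which player $u$ holds the bit $v_u$. Then $\delta(\Pi_{\mathbf 0},\Pi_{\mathbf 1})\le C\sum_u\delta(\Pi_{\mathbf 0},\Pi_{\mathbf e_u})$ ([7]; Lemma 2 of [8]).

## 3 SETTLESKETCH

We first describe the one-pass sketch and then two sketches for stored tables.

### 3.1 Rationale of SettleSketch

JoinSketch separates frequent from infrequent items once. SettleSketch repeats the separation on nested samples of the domain, following the layering method [9, 10]. An item is counted at the first level where it stands out in *both* streams. A large frequency is therefore never multiplied by a counter that is mostly noise. A final median discards the rare, huge terms that an unbiased estimator would have to keep.

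### 3.2 Data Structure and Operations

The sketch has one parameter $w\ge1$. Put $\kappa=\lceil CwL\rceil$ and $t^*=\lceil\log d\rceil+7$. Let $D_0=D$, and let $D_{t+1}$ keep each key of $D_t$ independently with probability $1/2$. Write $f^t$ for $f$ restricted to $D_t$.

For each level $t\le t^*$ and each stream, we keep the sketch in (1) and a Fast-AGMS sketch with $\kappa$ counters. The streams share the samples, and all other randomness is independent.

**Insertion:** Update both sketches at every level that contains the key.

**Lookup:** At level $t$, obtain $\hat f$ and $\tau_t$ for $f^t$ from (1). A key $e\in D_t$ is *visible* if $\hat f_e>2\tau_t$. Subtract the estimates of the visible keys from the Fast-AGMS sketch. For visible $e$, let $\tilde f_e$ be $\hat f_e$ plus the Fast-AGMS estimate of the residual at $e$. Define $\tau'_t$ and $\tilde g_e$ in the same way for $G$.

### 3.3 Inner-product Estimation

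A key *settles* at the first level where it is visible in both streams. Let $H_t$ be the set of keys that settle at level $t$. Using the level-$t$ lookups, one copy reports

$$\sum_t2^t\sum_{e\in H_t}\tilde f_e\tilde g_e.$$

SettleSketch returns the median of $O(L)$ independent copies, clipped to $[0,dW^2]$.

### 3.4 Sketches for Stored Tables

Both sketches below round numbers independently and without bias to a neighbouring multiple of a unit $u$. This adds variance at most $u^2/4$. A rounded value $V$ takes $O(1+\log(1+|V|/u))$ bits.

**Fingerprint sketch.** Define

$$R(a,b;\sigma)=\sum_i\log\Big(1+\frac{a_i^2\|b\|^2}{\sigma^2}\Big)+\sum_j\log\Big(1+\frac{b_j^2\|a\|^2}{\sigma^2}\Big).$$

Each key has a shared random sign $\xi(e)$, a shared random bit string, and a shared random bucket among $m=\lceil R\rceil$. Let $u=\sigma/\|b\|$.

A key with $f_e>u$ gets its own entry in its bucket. The entry holds the value $\xi(e)f_e$ and, as a fingerprint, the first $\lambda_e=\lceil\log(f_e^2/u^2)\rceil$ bits of the string. Every other key has $\lambda_e=0$ and adds $\xi(e)f_e$ to the bucket's counter, which is an entry with an empty fingerprint. Values are rounded with unit $u$. The table $g$ is treated likewise, with $u'=\sigma/\|a\|$ and lengths $\lambda'_e$.

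An entry of $f$ and an entry of $g$ *match* if they share a bucket and one fingerprint is a prefix of the other. The estimate sums the products of matching values.

**Drifting sketch.** Ranks in $[2^k,2^{k+1})$ form *block* $k$. Put $A_k=a_{2^k}$ and $B_\ell=b_{2^\ell}$. For a nonnegative sequence $\alpha$, write $|\alpha|^2=\sum_k2^k\alpha_k^2$. Define

$$E_h=\inf_{\alpha,\beta\ge0}\Big[2^{-h/2}|\alpha||\beta|+\sum_{r\ge0}2^r\max_{\substack{\min(k,\ell)=r\\ \max(k,\ell)\ge h}}(A_kB_\ell-\alpha_k\beta_\ell)_+\Big].$$

Given $\alpha$ and $\beta$, use a Fast-AGMS sketch with $m=2^h$ counters and modified signs. Each key has an independent shared sign function $\xi(e,\cdot)$ on the real line. It is uniform at 0 and flips at the points of a Poisson process of rate $1/2$, so $\mathbb E\,\xi(e,x)\xi(e,y)=\exp(-|x-y|)$.

- A key in block $k$ of $f$ adds $\bar f_e=f_e\alpha_k/A_k$, with sign $\xi(e,\ln(A_k/\alpha_k))$.
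- A key in block $\ell$ of $g$ adds $\bar g_e=g_e\beta_\ell/B_\ell$, with sign $\xi(e,\ln(\beta_\ell/B_\ell))$.

Zero terms are omitted. Counters are rounded with units $|\alpha|/\sqrt m$ and $|\beta|/\sqrt m$. The estimate is the inner product of the two arrays.

## 4 THEORETICAL ANALYSIS

### 4.1 Error of SettleSketch

Define

$$\Lambda_F(\sigma)=\max_{n:\ na_nb_n\ge\sigma}\ \sum_i\min\Big\{1,\ \frac{n\,b_n^2\min(a_i,a_n)^2}{\sigma^2}\Big\},$$

where an empty maximum is 0. Define $\Lambda_G$ by exchanging $a$ and $b$, and let $\Lambda=\Lambda_F+\Lambda_G$.

**Theorem 1.** *SettleSketch uses $O(wL^5)$ bits. For all $a$, $b$ and $\sigma\ge1$ with $\Lambda(\sigma)\le w$, its error is $O(L^3\sigma)$.*

*Proof.* There are $O(L)$ copies of $O(L)$ levels, each with $O(wL^2)$ counters of $O(L)$ bits. This gives the memory bound.

*Noise levels.* Let $\theta_t$ be the infimum of those $\theta>0$ with $\sum_i\min(1,a_i^2/\theta^2)\le2^{t+1}w$. Define $\theta'_t$ from $b$ in the same way. We claim that

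$$na_nb_n\ge\sigma\quad\Longrightarrow\quad2^tn\,b_n^2\min(a_n,\theta_t)^2\le\sigma^2.\tag{2}$$

Suppose not. Then $\theta_t>0$, so $\sum_i\min(1,a_i^2/\theta_t^2)=2^{t+1}w$. Since $\min(a_i,a_n)\ge\min(a_n,\theta_t)\min(1,a_i/\theta_t)$, the $i$-th term in the sum defining $\Lambda_F$ is at least $2^{-t}\min(1,a_i^2/\theta_t^2)$. Hence $\Lambda_F\ge2w$, a contradiction. The symmetric claim also holds.

The sum $\sum_{e\in D_t}\min(1,f_e^2/\theta_t^2)$ has mean at most $2w$. If $\theta_t=0$, we read it as the support size of $f^t$. When the sum is at most $\kappa$, we have $\|f^t_{-\kappa}\|^2\le\kappa\theta_t^2$.

Call level $t$ *good* if (1) holds for both streams, $\tau_t\le C\theta_t$ and $\tau'_t\le C\theta'_t$. By Markov's inequality, with probability at least 0.95 all levels are good and $D_{t^*}$ is empty. Below, each level-$t$ term is multiplied by the indicator that level $t$ is good. This event is independent of the Fast-AGMS sketches and of the coins that choose $D_{t+1}$ from $D_t$.

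At a good level, visible keys have $f_e>\tau_t$ and invisible keys have $f_e\le3\tau_t$. The residual therefore has squared norm at most $9\sum_{e\in D_t}\min(f_e^2,\tau_t^2)\le18\kappa\tau_t^2$. So for fixed $c$ supported on visible keys, $\sum c_e(\tilde f_e-f_e)$ has mean 0 and variance at most $36\|c\|^2\tau_t^2$. In particular, $\mathbb E\tilde f_e^2=O(f_e^2)$.

*Classes.* Split the keys with $f_eg_e>0$ into $O(L^2)$ classes

$$\mathcal C=\{e:\ f_e\in[x,2x),\ g_e\in[y,2y)\},$$

where $x,y$ are powers of two. No other key settles at a good level. Fix a class of $n$ keys. Then $x\le a_n$, $y\le b_n$ and $\mathbb E|\mathcal C\cap D_t|=2^{-t}n$.

If $nxy<\sigma$, the class contributes $O(\sigma)$ to $J$. Its contribution to the estimate has expected absolute value $O(\sigma)$ at each level.

If $nxy\ge\sigma$, then (2) applies. Let $U_t$ be the keys of $\mathcal C\cap D_t$ still unsettled after level $t$. When $D_{t^*}$ is empty, the error of the class telescopes to $\sum_t(Z_t+Z'_t)$, where

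$$Z_t=2^t\sum_{e\in U_t}f_eg_e\,(2\cdot\mathbf 1[e\in D_{t+1}]-1),\qquad Z'_t=2^t\sum_{e\in\mathcal C\cap H_t}(\tilde f_e\tilde g_e-f_eg_e).$$

If $U_t$ is nonempty, then $x=O(\theta_t)$ or $y=O(\theta'_t)$. The signs in $Z_t$ are fresh, so (2) gives $\mathbb EZ_t^2=O(2^tnx^2y^2)=O(\sigma^2)$.

For $Z'_t$, write $\tilde f_e\tilde g_e-f_eg_e=\tilde g_e(\tilde f_e-f_e)+f_e(\tilde g_e-g_e)$. Over the Fast-AGMS randomness, the second moment of $Z'_t$ is

$$O\big(4^t\,|\mathcal C\cap H_t|\,(y^2\tau_t^2+x^2\tau_t'^2)\big).$$

If $\mathcal C\cap H_t$ is nonempty, then $\tau_t=O(\min(x,\theta_t))$ and $\tau'_t=O(\min(y,\theta'_t))$. So (2) gives $\mathbb EZ_t'^2=O(\sigma^2)$.

Sum over classes and levels and apply Markov's inequality. One copy is within $O(L^3\sigma)$ of $J$ with probability at least 0.9. The median fails with probability at most $(dW^2)^{-2}$, which after clipping adds at most 1 to the mean squared error. □

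### 4.2 Information Needed About Each Item

Most of our lower bounds hide each item on one of two keys. The next lemma limits how little a sketch can remember about these choices.

**Lemma 2.** *Let $X$ be a uniform sign vector, let $M$ be jointly distributed with it, and put $\iota_i=\mathrm I(X_i;M\mid X_{<i})$. Let $\mathcal I$ be a set of indices with $\iota_i\le1/4$. For $c_i\ge0$, let $J(X,Y)=\sum_{i\in\mathcal I}c_i\mathbf 1[X_i=Y_i]$. Suppose that $\hat J(M,Y)$ has mean squared error at most $\sigma^2$ for all fixed $X$ and $Y$.*

*(a) For all $\rho_i\in[0,1]$, we have $\sum_{\mathcal I}\rho_ic_i\le20\sigma\,(1+\sum_{\mathcal I}\rho_i^2\iota_i)$.*

*(b) If $\hat J$ is unbiased for all fixed $X$ and $Y$, then $\sum_{\mathcal I}c_i^2/\iota_i\le24\sigma^2$, where $0/0=0$.*

*Proof.* Write $J=\frac12\sum c_i(1+X_iY_i)$ and $\mu_i=\mathbb E[X_i\mid M]$. Pinsker's inequality gives $\mathbb E\mu_i^2\le2\iota_i\le1/2$. For independent uniform $Y$,

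$$\sigma^2\ge\mathbb E\operatorname{Var}(J\mid M,Y)=\tfrac14\sum c_i^2(1-\mathbb E\mu_i^2).$$

Hence $\sum c_i^2\le8\sigma^2$.

(a) Let $Y_i$ be an independent noisy copy of $X_i$ with correlation $\rho_i$, and let $\mathbb P_\rho$ be the law of $(M,Y)$. By the chain rule and (F1),

$$\mathrm{KL}(\mathbb P_\rho\|\mathbb P_0)=\mathrm I(M;Y)\le\sum\mathrm I(M,X_{<i};Y_i)\le\sum\rho_i^2\iota_i=:t.$$

Under either law $\operatorname{Var}J\le2\sigma^2$, so $\hat J$ is within $2.5\sigma$ of $\mathbb EJ$ in root mean square. The two means differ by $\frac12\sum\rho_ic_i$.

If $\sum\rho_ic_i>20\sigma$, Chebyshev's inequality shows that the two laws have total variation distance at least $1/2$. Pinsker's inequality then gives $t\ge1/2$. This proves the claim for $t\le1/4$. For larger $t$, apply this case to $\rho/(2\sqrt t)$ and use $2\sqrt t\le1+t$.

(b) Take $Y$ independent and uniform. Unbiasedness gives $\mathbb E[\hat J\mu_iY_i]=\mathbb E[\hat JX_iY_i]=c_i/2$. The variables $\mu_iY_i$ are centred and orthogonal. Bessel's inequality gives

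$$\sum c_i^2/(8\iota_i)\le\operatorname{Var}\hat J\le\sigma^2+\operatorname{Var}J\le3\sigma^2.\qquad\square$$

### 4.3 Cost of One Pass

**Theorem 3.** *If $d\ge3N$, then $1+S_1(\sigma)=\Omega(\Lambda(C\sigma)/L)$ for $C=2^{14}$.*

*Proof.* Take a one-pass scheme with $s$ bits and error $\sigma$. By symmetry it suffices to treat $\Lambda_F(C\sigma)$. Let $n$ attain the maximum, and put $y=b_n$.

Group the terms by the power of two $z$ with $z\le\min(a_i,a_n)<2z$. There are $O(L)$ groups. So it suffices to show, for each $z\le a_n$ and $K=|\{i:a_i\ge z\}|\ge n$, that

$$s+1=\Omega\big(K\min\{1,nz^2y^2/\sigma^2\}\big).\tag{3}$$

We use one consequence of Lemma 2. Suppose that $\lceil n/2\rceil$ indices have $\iota_i\le\bar\iota$ and $c_i=c$. Suppose also that the error is at most $\sigma'$, where $nc>80\sigma'$. Then

$$\bar\iota=\Omega(\min\{1,nc^2/\sigma'^2\}).\tag{4}$$

This is trivial if $\bar\iota>1/4$. Otherwise apply part (a) with $\rho_i=\min\{1,(\lceil n/2\rceil\bar\iota)^{-1/2}\}$.

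***Case 1:*** $nzy>80\sigma$. Give frequency $z$ in $F$ to the keys $(i,X_i)$ for $i\le K$. Let $M$ be the final state and the seed. Then $\sum\iota_i\le s$, so at least half of the indices have $\iota_i\le2s/K$. For $\lceil n/2\rceil$ of them, give frequency $y$ in $G$ to $(i,Y_i)$. Now (4) with $c=zy$ yields (3).

***Case 2:*** $nzy\le80\sigma$. If $K<2n$, then (3) is trivial, so assume $K\ge2n$. Let $P$ be the least power of two with $nPzy\ge C\sigma/2$, and put $x=Pz$. Then $P\ge2$ and $nxy<C\sigma$, so $x\le a_n$.

Take $2n$ groups $(i,\pm)$ of $r=\lfloor K/2n\rfloor$ keys each, and mark a uniform key $e_{i,\pm}$ in each group. Give every key a uniform owner $o(e)\in[P]$ and a uniform noise bit $\zeta_e$. The stream $F$ has $P$ segments, each listing its keys in a fixed order:

- The keys $e_{i,X_i}$ are *heavy* and occur $z$ times in every segment.
- Any other key $e$ occurs $z\zeta_e$ times, all in segment $o(e)$.

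This stream fits $a$. Let $\Pi$ list the states at the ends of the segments, so $\Pi$ has $Ps$ bits. Let $M$ consist of $\Pi$, the marks, the owners and the seed.

We first bound $\iota_i$. Fix the seed, the heavy keys, a non-heavy key $e$, and the owners of the other keys. Let $\Pi_v$ be the law of $\Pi$ when $e$ occurs $zv_u$ times in segment $u$. The other noise bits act as private coins of the segments, so (F3) applies. Put

$$\Delta_e=\frac1P\sum_u\delta(\Pi_{\mathbf 0},\Pi_{\mathbf e_u}).$$

The noise bits are independent, so their mutual informations with $\Pi$ sum to at most $Ps$. By (F2),

$$\mathbb E\sum_{e\text{ not heavy}}\Delta_e=O(Ps).$$

Given also $o(e)$, the actual law of $\Pi$ is the average of $\Pi_{\mathbf 0}$ and $\Pi_{\mathbf e_{o(e)}}$. Making $e$ heavy replaces it by $\Pi_{\mathbf 1}$. By (F3), convexity and the triangle inequality, the distance $\delta$ between these two laws is $O(P\Delta_e)$ on average over $o(e)$.

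Now condition on everything except $X_i$ and the noise bits. This can only increase $\iota_i$, since $X_i$ is independent of what we condition on. The laws of $\Pi$ for $X_i=+$ and $X_i=-$ become the same law once the other marked key of pair $i$ is made heavy. That stream need not fit $a$, but the machine still runs on it. By (F2) and the triangle inequality,

$$\iota_i=O\big(P\,\mathbb E\Delta_{e_{i,-X_i}}\big).$$

Given the heavy keys, $e_{i,-X_i}$ is uniform in its group. Hence $\sum_i\iota_i=O(P^2s/r)$. So a set $\mathcal I$ of $\lceil n/2\rceil$ indices has $\iota_i=O(P^2s/K)$.

Give frequency $y$ in $G$ to $e_{i,Y_i}$ for $i\in\mathcal I$. Then

$$f\odot g=y(x-z/2)\sum_{\mathcal I}\mathbf 1[X_i=Y_i]+\frac{|\mathcal I|yz}2+yz\sum_{\mathcal I}\big(\zeta_{e_{i,Y_i}}-\tfrac12\big)\mathbf 1[X_i\ne Y_i].$$

The last term has root mean square at most $\sqrt n\,yz/2\le40\sigma$. After subtracting the constant term, we may apply (4) with $c=y(x-z/2)\ge xy/2$ and $\sigma'=41\sigma$. Indeed, $nc\ge C\sigma/4>80\sigma'$.

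Since $nx^2y^2=O(\sigma^2)$, we obtain $P^2s/K=\Omega(nx^2y^2/\sigma^2)$. Substituting $x=Pz$ gives (3). □

Apply Theorems 1 and 3 with the streams' own degree sequences, and assume $d\ge3N$ and $\sigma\ge1$. If some $s$-bit one-pass scheme tailored to those sequences has error $\sigma$, then SettleSketch has error $O(L^3\sigma)$ with $O((s+1)L^6)$ bits.

### 4.4 Cost of Unbiasedness

We analyze the fingerprint sketch and then bound the frequent and infrequent ranks from below separately.

**Lemma 4.** *For $\sigma\le\|a\|\|b\|$, the fingerprint sketch is unbiased, has variance $O(\sigma^2)$, and has size $O(1+R)$.*

*Proof.* Since $\min(1,x)\le\log(1+x)$, we have

$$\sum_e\min(1,f_e^2/u^2)+\sum_e\min(1,g_e^2/u'^2)\le R\le m.\tag{5}$$

A key with its own entry costs $O(\log(1+f_e^2/u^2))$ bits. The counters of $f$ have expected total square at most $mu^2$, so they cost $O(m)$ bits. The same holds for $g$.

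Before rounding, the estimate is $J$ plus a term $f_eg_{e'}\xi(e)\xi(e')$ for each pair $e\ne e'$ whose entries match. A match has probability at most $(2^{-\lambda_e}+2^{-\lambda'_{e'}})/m$. Also $f_e^22^{-\lambda_e}\le\min(f_e^2,u^2)$. The mean is therefore $J$, and by (5) the variance is at most

$$\frac2m\Big(\|g\|^2\sum_e\min(f_e^2,u^2)+\|f\|^2\sum_e\min(g_e^2,u'^2)\Big)\le2\sigma^2.$$

By (5), at most $m$ keys have their own entries. So the bucket of any given key or counter holds at most three entries of each table in expectation. Rounding therefore adds variance

$$O\big(u^2\|g\|^2+u'^2\|f\|^2+mu^2u'^2\big).$$

This is $O(\sigma^2)$, because $m\le4\|a\|^2\|b\|^2/\sigma^2$. □

In the next two lemmas, consider any scheme of size $s$ and error $\sigma$, and let $m=2^h$. Let $M$ be the string of $f$ together with the seed. Then $\mathrm I(f;M)\le s$ bits.

Write $a_{<m}$ for the first $m-1$ entries of $a$. Put $Q_0=\{1\}$ and $Q_k=\{2^{k-1}+1,\dots,2^k\}$, so that $a_i\ge A_k$ on $Q_k$. Blocks with $A_k=0$ or $B_\ell=0$ are ignored. Items whose keys we do not specify sit on fixed keys used by no other item.

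**Lemma 5.** $R(a_{<m},b_{<m};\sigma)=O(s+m)$.

*Proof.* For $k<h$, put $\Gamma_k=\sum_{j\le2^k}b_j^2$ and $K_k=\max\{1,\lfloor A_k^2\Gamma_k/(8\sigma^2)\rfloor\}$. For $i\in Q_k$, place frequency $a_i$ on the key $(i,X_i)$, with the $X_i$ independent and uniform in $[K_k]$. Let

$$\eta_i=1-\mathbb E\sum_x\Pr(X_i=x\mid M)^2.$$

Suppose that at least half of $Q_k$ has $\eta_i>1/2$, which forces $K_k>1$. Place the largest items of $b$ on the keys $(i,Y_i)$ for these $i$, with independent uniform $Y_i$. Their squared frequencies sum to at least $\Gamma_k/4$.

The variables $\mathbf 1[X_i=Y_i]-\Pr(X_i=Y_i\mid M,Y_i)$ are centred and independent given $(X,M)$. Their second moments are $\eta_i/K_k$. Thus

$$\sigma^2\ge\mathbb E\operatorname{Var}(J\mid M,Y)>A_k^2\Gamma_k/(8K_k)\ge\sigma^2,$$

a contradiction.

So for half of $Q_k$, the best guess of $X_i$ from $M$ errs with probability at most $\eta_i\le1/2$. Fano's inequality gives $\mathrm I(X_i;M)\ge\frac12\log K_k-1$ bits for these $i$. By independence, $\sum_{k<h}2^k\log K_k=O(s+m)$.

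For $i$ in block $k$, we have $1+a_i^2\|b_{<m}\|^2/\sigma^2\le17\cdot2^{h-k}K_k$. Since $\sum_{k<h}2^k(h-k)\le2m$, the first sum in $R$ is $O(s+m)$. The second is symmetric. □

**Lemma 6.** *Let $m\ge32(s+1)$.*

*(a) $E_h=O(\sigma)$.*

*(b) If the scheme is unbiased, then $\sum_{\max(i,j)\ge m}a_i^2b_j^2=O(s\sigma^2)$.*

*Proof.* Place $a_i$ on the key $(i,X_i)$, with $X$ a uniform sign vector, so that $\sum\iota_i\le s$. For $k\ge h$, let $\bar\iota_k$ be twice the average of $\iota_i$ over $Q_k$. Then $\sum_k2^k\bar\iota_k\le4s$ and $\bar\iota_k\le1/4$. At least $2^{k-2}$ indices of $Q_k$ have $\iota_i\le\bar\iota_k$. Call them *light*.

Consider any choice of $k(\ell)\ge\max(\ell,h)$ for each $\ell$. Match $\lceil2^{\ell-4}\rceil$ ranks of $b$ from $Q_\ell$ with distinct light indices of $Q_{k(\ell)}$. This is possible because $\sum_{\ell\le k}\lceil2^{\ell-4}\rceil\le2^{k-2}$ for $k\ge5$. Place the item matched with $i$ on the key $(i,Y_i)$. Lemma 2 then applies with $c_i\ge A_{k(\ell)}B_\ell$.

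(a) Let $v_\ell$ be the maximum of $\rho A_kB_\ell-20\sigma\rho^2\bar\iota_k$ over $\rho\in[0,1]$ and $k\ge\max(\ell,h)$. Using the maximizers in Lemma 2(a) gives $\sum2^\ell v_\ell\le320\sigma$.

For each such $k$ and each $\rho\in(0,1]$, we have $A_kB_\ell\le v_\ell/\rho+20\sigma\rho\bar\iota_k$. Optimizing over $\rho$ gives

$$A_kB_\ell\le v_\ell+\alpha_k\beta_\ell,\qquad\text{where }\alpha_k=\sqrt{\bar\iota_k},\quad\beta_\ell=\sqrt{80\sigma v_\ell}.$$

With $\alpha_k=0$ for $k<h$, we have $|\alpha||\beta|\le320\sigma\sqrt s$.

The string of $g$ gives a second pair $(\alpha,\beta)$ that covers $\ell\ge\max(k,h)$. Rescale each pair so that $|\alpha|=|\beta|$, keeping the products $\alpha_k\beta_\ell$, and take coordinatewise maxima. The result shows that $E_h=O(\sigma)$.

(b) Let $v_\ell$ be the maximum of $A_k^2B_\ell^2/\bar\iota_k$ over $k\ge\max(\ell,h)$. Lemma 2(b) gives $\sum2^\ell v_\ell=O(\sigma^2)$. Therefore

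$$\sum_{k\ge\max(\ell,h)}2^{k+\ell}A_k^2B_\ell^2\le\sum_k2^k\bar\iota_k\sum_\ell2^\ell v_\ell=O(s\sigma^2).$$

Add the symmetric bound. □

**Theorem 7.** *If $d\ge3N+\|a\|^2\|b\|^2/\sigma^2$, then $1+S_u(\sigma)=\Theta(1+R(a,b;\sigma))$.*

*Proof.* For the upper bound, apply Lemma 4 with $\min(\sigma/C,\|a\|\|b\|)$ in place of $\sigma$. We have $R(a,b;\sigma/C)\le C^2R(a,b;\sigma)$ and $R(a,b;\|a\|\|b\|)\le3$.

For the lower bound, let $m$ be the least power of two that is at least $32(s+1)$. Since $\log(1+x+y)\le\log(1+x)+1.5y$,

$$R(a,b;\sigma)\le R(a_{<m},b_{<m};\sigma)+\frac3{\sigma^2}\sum_{\max(i,j)\ge m}a_i^2b_j^2.$$

By Lemmas 5 and 6(b), this is $O(s+1)$. □

**Discussion on JoinSketch:** Suppose that JoinSketch holds exactly the ranks below $m$ in its frequent and medium parts, and has $m$ counters in its infrequent part. Its variance bound (Theorem 3 of [1]) is then within a factor 2 of $m^{-1}\sum_{\max(i,j)\ge m}a_i^2b_j^2$. By Lemma 6(b), no unbiased scheme of at most $m/32-1$ bits improves on this by more than a constant factor, for any degree sequences.

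### 4.5 Cost Without Either Requirement

Define

$$T(\sigma)=\min\{2^h+R(a_{<2^h},b_{<2^h};\sigma):\ h\ge0,\ E_h\le\sigma\}.$$

**Theorem 8.** *We have $S(C\sigma)=O(T(\sigma))$. If $d\ge3N+\|a\|^2\|b\|^2/\sigma^2$, then $T(C\sigma)=O(1+S(\sigma))$.*

*Proof.* The second claim follows from Lemmas 5 and 6(a), with $m$ the least power of two that is at least $32(s+1)$.

For the first claim, let $h$ attain $T(\sigma)$ and put $m=2^h$. Choose $\alpha,\beta$ whose objective in $E_h$ is at most $2\sigma$. Split $J$ into three pieces:

1. Keys of rank below $m$ in both tables.
2. Keys of rank at least $m$ in $f$.
3. Keys of rank below $m$ in $f$ and at least $m$ in $g$.

Each piece is an inner product of subvectors that the two sides select on their own. Estimate the first by the upper bound of Theorem 7. Estimate each of the others by a drifting sketch, which takes $O(m)$ bits in expectation.

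Consider a key in blocks $k$ and $\ell$, and put $\varrho=A_kB_\ell/(\alpha_k\beta_\ell)$. It contributes $\bar f_e\bar g_e\exp(-|\ln\varrho|)=f_eg_e\min(1,\varrho^{-2})$ to the mean. Its bias is thus at most

$$2A_kB_\ell(1-1/\varrho)_+=2(A_kB_\ell-\alpha_k\beta_\ell)_+.$$

This bound also holds when $\alpha_k\beta_\ell=0$. At most $2^{r+1}$ keys have $\min(k,\ell)=r$, so the total bias is $O(\sigma)$.

Collisions between distinct keys and rounding contribute variance $O(|\alpha|^2|\beta|^2/m)$. The products of a key with itself contribute at most $\sum\bar f_e^2\bar g_e^2$. In piece 2, every $\bar f_e^2$ is at most $|\alpha|^2/m$. In piece 3, every $\bar g_e^2$ is at most $|\beta|^2/m$. So the variance is $O(|\alpha|^2|\beta|^2/m)=O(\sigma^2)$. □

## 5 APPLICATIONS

We now evaluate the three formulas on Zipf data.

**Corollary 9.** *Fix $0<q\le p<1$ in one of the rows of Table 1. Let $a_i=\lceil(N/i)^p\rceil$ and $b_i=\lceil(N/i)^q\rceil$ for $i\le N$, with $W=N$ and $d=N^7$. Let $\sigma=\varepsilon\sum a_ib_i$ and $\varepsilon=N^{-\gamma}$, where $\gamma>0$ is small enough in terms of $p$ and $q$. Then $S$, $S_1$ and $S_u$ are as in Table 1.*

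*Proof.* Rescale so that $a_i\asymp i^{-p}$ and $b_j\asymp j^{-q}$. Then $\sigma\asymp\varepsilon N^{1-p-q}$ in rows 1 and 2, and $\sigma\asymp\varepsilon$ in rows 3 and 4.

*Unbiased.* We always have $R\le3\|a\|^2\|b\|^2/\sigma^2$. In rows 1–3, the terms with $j\ge N/2$ supply a constant fraction of this bound. In row 4, $R\asymp\sum_j\log(1+j^{-2q}/\varepsilon^2)\asymp\varepsilon^{-1/q}$.

*Stored.* For $\max(k,\ell)\ge h$, put

$$\nu_{k\ell}=A_kB_\ell\min\{2^{\min(k,\ell)},\,2^{(k+\ell-h)/2}\}.$$

Then $\max\nu_{k\ell}\le E_h\le\sum\nu_{k\ell}$. The left inequality keeps a single pair in the definition of $E_h$. For the right one, cover or ignore each pair separately and combine as in Lemma 6(a).

Let $\ell^*=\lfloor\log N\rfloor$. The lower bounds come from the pair $(\ell^*,\ell^*)$ in row 1, $(\ell^*-h,\ell^*)$ in row 2, and $(0,h)$ in rows 3 and 4. The upper bounds in rows 1 and 4 follow from $S\le S_u$.

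In rows 2 and 3, for each $\ell\ge h$ the sum over $k$ is $O(2^{(1-p)(\ell-h)-q\ell})$. The pairs with $\ell<h$ add $O(2^{-qh})$. So for $m=2^h\le N$, we have $E_h\asymp N^{1-p-q}m^{p-1}$ in row 2 and $E_h\asymp m^{-q}$ in row 3. When $E_h\le\sigma$, the second term of $T$ is $O(m^{1-2q}/\sigma^2)=O(m)$.

*One pass.* Rows 1 and 4 follow from $S\le2S_1$ and $\Lambda\le R$. In row 3, the choice $n=1$ gives $\Lambda_G=\Omega(N^{1-2q}/\varepsilon^2)$, which matches $R$.

In row 2, the least $n$ with $na_nb_n\ge\sigma$ is $n_0\asymp\varepsilon^{1/(1-p-q)}N$. Hence

$$\Lambda_G\asymp n_0^{1-2p}N^{1-2q}/\sigma^2\asymp\varepsilon^{-(1-2q)/(1-p-q)},$$

while $\Lambda_F=O(\varepsilon^{-2})$ is smaller. □

In row 2, SettleSketch uses polynomially less memory than every unbiased scheme, including those with offline access to the tables. In row 3, bias saves a polynomial factor offline but at most a polylogarithmic factor in one pass.

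## 6 RELATED WORK

### 6.1 Inner-product Estimation

AGMS and Fast-AGMS [2, 3] have error proportional to $\|f\|\|g\|$. The Skimmed and Red sketches [11] and JoinSketch [1] improve on this by separating frequent items. Coordinated sampling [12] gives unbiased estimates from stored tables, with bounds that also adapt to the overlap of the supports. We take the worst case over overlaps. Degree sequences are used to bound join sizes in [13].

### 6.2 Lower Bounds

Alon et al. [2] prove a join-size lower bound in terms of stream length. Pagh, Stöckel and Woodruff [14] and Green-Maimon and Zamir [15] treat set intersection, which is the case of flat sequences. Andoni, Błasiok and Filtser [16] study a symmetric norm ball against its dual, while our two sequences are unrelated. Cormode and Muthukrishnan [17] treat point queries and self-joins on one Zipf stream. Błasiok et al. [18] characterize streaming symmetric norms.

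### 6.3 Techniques

Nested sampling and its telescoping analysis come from [9, 10]. Lemma 2 is a weighted form of the correlation-estimation arguments of Hadar et al. [19]. Case 2 of Theorem 3 combines it with multi-party disjointness [6, 7], in the spirit of Woodruff and Zhang [20].

JoinSketch already uses two fingerprint lengths, and weighted Bloom filters [21] vary the hashing effort by key. The drifting signs are the random telegraph process, a relative of random binning features [22].

## 7 CONCLUSION

For every pair of degree sequences, we have determined the memory needed to estimate an inner product in one pass, without bias, and with neither requirement. The one-pass bounds are tight up to polylogarithmic factors and the others up to constants. On Zipf data away from the boundary cases, the requirements cost more than polylogarithmic factors exactly when the two skews lie on opposite sides of $1/2$.

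The results concern memory only. We assume fully random hash functions, the query of SettleSketch scans the domain, and we report no experiments. Closing the polylogarithmic gap for one pass remains open.

## REFERENCES

[1] F. Wang, Q. Chen, Y. Li, T. Yang, Y. Tu, L. Yu, B. Cui. JoinSketch: A sketch algorithm for accurate and unbiased inner-product estimation. SIGMOD, 2023.

[2] N. Alon, P. Gibbons, Y. Matias, M. Szegedy. Tracking join and self-join sizes in limited storage. JCSS, 2002.

[3] G. Cormode, M. Garofalakis. Sketching streams through the net. VLDB, 2005.

[4] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.

[5] R. Ahlswede, P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. Annals of Probability, 1976.

[6] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

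[7] T. S. Jayram. Hellinger strikes back. RANDOM, 2009.

[8] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016. arXiv:1506.07216.

[9] P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams. STOC, 2005.

[10] V. Braverman, R. Ostrovsky. Generalizing the layering method of Indyk and Woodruff. APPROX, 2013.

[11] S. Ganguly, M. Garofalakis, R. Rastogi. Processing data-stream join aggregates using skimmed sketches. EDBT, 2004. S. Ganguly, D. Kesh, C. Saha. Practical algorithms for tracking database join sizes. FSTTCS, 2005.

[12] M. Daliri, J. Freire, C. Musco, A. Santos, H. Zhang. Sampling methods for inner product sketching. PVLDB, 2024.

[13] K. Deeds, D. Suciu, M. Balazinska, W. Cai. Degree sequence bound for join cardinality estimation. arXiv:2201.04166.

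[14] R. Pagh, M. Stöckel, D. Woodruff. Is min-wise hashing optimal for summarizing set intersection? PODS, 2014.

[15] N. Green-Maimon, O. Zamir. Tight bounds for low-error frequency moment estimation and the power of multiple passes. ICALP, 2026.

[16] A. Andoni, J. Błasiok, A. Filtser. Communication complexity of inner product in symmetric normed spaces. ITCS, 2023.

[17] G. Cormode, S. Muthukrishnan. Summarizing and mining skewed data streams. SDM, 2005.

[18] J. Błasiok, V. Braverman, S. Chestnut, R. Krauthgamer, L. Yang. Streaming symmetric norms via measure concentration. STOC, 2017.

[19] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.

[20] D. Woodruff, Q. Zhang. Tight bounds for distributed functional monitoring. STOC, 2012.

[21] J. Bruck, J. Gao, A. Jiang. Weighted Bloom filter. ISIT, 2006.

[22] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.
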